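# A short proof and a sharp correction of the convergence theorem for the fourth-order super-Halley method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zheng (2016) stated a Newton-Kantorovich theorem for a fourth-order super-Halley method in Banach spaces. It assumes a bounded, Lipschitz continuous third derivative and a smallness condition on a cubic majorant. We show that its two error bounds are false as stated. Under the original hypotheses, we give a short, self-contained proof of all its other assertions, with a fourth-order error bound from a slightly modified majorizing sequence. The same proof gives both original bounds when the constant 5 in the condition on the majorant is replaced by 6. No smaller constant suffices.

**MSC:** 65J15; 65H10; 47J25

**Keywords:** nonlinear equations in Banach spaces; super-Halley method; semilocal convergence; majorizing sequence; error bounds

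## 1 Introduction

Let $X$ and $Y$ be Banach spaces, $\Omega\subset X$ an open convex set, and $F:\Omega\to Y$ a three times Fréchet differentiable operator. The equation

$$F(x)=0 \tag{1}$$

is usually solved by iteration. Newton's method

$$x_{n+1}=x_n-\Gamma_nF(x_n),\qquad \Gamma_n=F'(x_n)^{-1}, \tag{2}$$

has order two. The Halley and super-Halley methods reach order three by using $F''(x_n)$ [1, 2]. Kou *et al.* [3] gained one more order by evaluating the second derivative one third of the way along the Newton step. In Banach spaces their method reads

$$x_{n+1}=x_n-\Big[I+\tfrac12K_F(x_n)\big[I-K_F(x_n)\big]^{-1}\Big]\Gamma_nF(x_n), \tag{3}$$

where $K_F(x_n)=\Gamma_nF''(u_n)\Gamma_nF(x_n)$ and $u_n=x_n-\frac13\Gamma_nF(x_n)$. It was analyzed with recurrence relations by Wang *et al.* [4], and with majorizing functions by Zheng and Gu [5].

Zheng [6] then considered the following conditions, in which $x_0\in\Omega$, $\Gamma_0$ exists, $\eta,\gamma>0$ and $N,L\ge0$:

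- (C1) $\|\Gamma_0F(x_0)\|\le\eta$;
- (C2) $\|\Gamma_0F''(x_0)\|\le\gamma$;
- (C3) $\|\Gamma_0F'''(x)\|\le N$ for $x\in\Omega$;
- (C4) $\|\Gamma_0[F'''(x)-F'''(y)]\|\le L\|x-y\|$ for $x,y\in\Omega$.

The majorant is a cubic, as in [7, 8]:

$$g(t)=\tfrac16Kt^3+\tfrac12\gamma t^2-t+\eta,\qquad K>0. \tag{4}$$

Its leading coefficient is required to satisfy

$$K\ge N+\frac{\kappa L}{12N\eta+36\gamma} \tag{5}$$

with $\kappa=5$.

Let $\alpha=2/(\gamma+\sqrt{\gamma^2+2K})$ be the positive zero of $g'$, and put $\beta=\alpha-\frac16K\alpha^3-\frac12\gamma\alpha^2$. The condition $\eta<\beta$ means that $g(\alpha)<0$. Since $g(0)>0$, the zeros of $g$ then satisfy $-r_0<0<r_1<\alpha<r_2$. Put

$$\theta=\frac{r_1}{r_2},\qquad \rho=\frac{r_2-r_1}{r_0+r_1},\qquad \lambda=(1-\rho)(1-\rho+\rho^2).$$

This $\lambda$ is the number $\lambda_1=q(r_1)$ of [6]. Let $\{t_n\}$ be the sequence obtained by applying (3) to $g$ with $t_0=0$. The main theorem of [6] is the following.

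**Assertion 1** ([6, Theorem 2]) *Suppose that (C1)-(C4) hold, that (5) holds with $\kappa=5$, that $\eta<\beta$, and that $\overline{B(x_0,r_1)}\subset\Omega$. Then the iterates (3) are well defined, lie in $\overline{B(x_0,r_1)}$, and converge to the only solution $x^*$ of (1) in $B(x_0,\alpha)$. Moreover, for $n\ge0$,*

$$\|x_n-x^*\|\le r_1-t_n, \tag{6}$$

$$\|x_n-x^*\|\le\frac{(\sqrt[3]{\lambda}\,\theta)^{4^n}}{\sqrt[3]{\lambda}-(\sqrt[3]{\lambda}\,\theta)^{4^n}}\,(r_2-r_1). \tag{7}$$

This assertion cannot be proved as it stands. For $F(x)=\eta-x+\frac12x^2+3x^4$ and small $\eta$, both (6) and (7) fail at $n=1$ (Example 2). The error in [6] occurs in its formula (34), where a factor $1/6$ is taken out of two terms containing $L$ that do not have this factor. We know of no earlier correction.

We prove that all the other conclusions hold under the stated hypotheses, and that (6) holds for a slightly modified sequence which still has order four. We also prove (6) and (7) exactly as written when $\kappa=6$. They can fail for every $\kappa<6$.

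The proof rests on one identity for the cubic $g$. Its values at three points give the monotonicity of the majorizing sequence, the bound on the residual, and the rate. This removes the need to differentiate the scalar iteration function and the rational function $q$, as is done in [6]. An induction on two inequalities replaces the six-part induction of [6], and no lemma of [5, 6] is used.

Several ingredients are borrowed. Propagating only a distance bound and a residual bound is the technique of Ferreira and Svaiter [9]. The discriminant argument in Lemma 1 is used for Halley's method by Ling and Xu [2]. The quotient $(r_1-t_n)/(r_2-t_n)$ is classical for Newton's method [10] and is also used in [6]. Lemma 3 is the error estimate for a one-point Gauss rule. It is a known observation that a super-Halley step consists of two Newton steps on a quadratic model (see, for instance, [11]). The resulting decomposition (15) is a variant of the residual identity in [5].

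Section 2 contains the lemmas, Section 3 the convergence theorem, and Section 4 the examples showing that it is sharp.

## 2 Analysis of convergence

Throughout this section $\eta<\beta$, and (5) holds with $\kappa=5$. Put

$$M=K-N,\qquad \omega=\gamma+\tfrac13N\eta,\qquad \varepsilon=\max\{0,\tfrac16L-\omega M\}.$$

Condition (5) says that $\omega M\ge\kappa L/36$. Hence

$$0\le\varepsilon\le\tfrac15\omega M,\qquad \omega M+\varepsilon\ge\tfrac16L, \tag{8}$$

and $\varepsilon=0$ if (5) holds with $\kappa=6$. For $t\in[0,r_1)$ define

$$p=-g'(t),\quad d=\frac{g(t)}p,\quad c=g''\big(t+\tfrac d3\big)-\varepsilon d^2,\quad e=\frac{cd^2}{2(p-cd)},\quad w=d+e. \tag{9}$$

We also write $a=r_1-t$ and $\underline c=\gamma+N(t+\frac d3)$. Our majorizing sequence is

$$\tau_0=0,\qquad \tau_{n+1}=\tau_n+w(\tau_n).$$

If $\varepsilon=0$, the map $t\mapsto t+w$ is the step (3) for $g$, so that $\tau_n=t_n$. The first two lemmas do not involve $F$.

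**Lemma 1** *For $t\in[0,r_1)$ we have $0<\underline c\le c$, $p>2cd$, $0<d<w<a$, and*

$$\tfrac12\underline c\,e^2+\tfrac16New^2+\tfrac1{72}Lw^4\le g(t+w). \tag{10}$$

*The sequence $\{\tau_n\}$ increases to $r_1$, and $r_1-\tau_{n+1}\le C(r_1-\tau_n)^4$ for some constant $C$.*

*Proof* On $[0,r_1]$ the function $g$ is strictly convex and $-1\le g'<0$. Thus $0<p\le1$, $0<d<a$, and $\eta\le t+g(t)\le t+d<r_1$. It follows that $\underline c\ge\omega$ and

$$\omega d\le(\gamma+\tfrac12Kr_1)r_1=1+g'(r_1)<1.$$

Together with (8), this gives $c-\underline c\ge\frac13Md-\varepsilon d^2\ge0$.

Since $g$ is a cubic, $g(t+z)=pd-pz+\frac12g''(t+\frac z3)z^2$. Therefore

$$g(t+z)=\big(pd-pz+\tfrac12cz^2\big)+\big[\tfrac16K(z-d)+\tfrac12\varepsilon d^2\big]z^2 .$$

At $z=\alpha-t>d$ the left side is negative and the last term is positive. So the quadratic in parentheses takes a negative value, and its discriminant $p^2-2cpd$ is positive. Hence $p>2cd$ and $0<e<d/2$. Expanding that quadratic about $z=d$ gives the basic identity

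$$g(t+z)=(p-cd)(w-z)+\tfrac12c(z-d)^2+\big[\tfrac16K(z-d)+\tfrac12\varepsilon d^2\big]z^2. \tag{11}$$

First take $z=a$ in (11). Then

$$(p-cd)(a-w)=\tfrac12c(a-d)^2+\big[\tfrac16K(a-d)+\tfrac12\varepsilon d^2\big]a^2>0, \tag{12}$$

so $w<a$. Thus $\{\tau_n\}$ is increasing and stays below $r_1$. Its limit is $r_1$, because $0<g(\tau_n)\le\tau_{n+1}-\tau_n\to0$. In (12) we have

$$p-cd>\tfrac12p\ge\tfrac12|g'(r_1)|,\qquad c\le g''(r_1),\qquad d<a,\qquad a-d\le\frac{g''(r_1)}{2p}a^2,$$

the last by Taylor's formula. Hence $a-w\le Ca^4$ with $C$ independent of $t$.

Next take $z=w$ in (11) and use $c-\underline c\ge\frac13Md-\varepsilon d^2$. This gives

$$g(t+w)-\tfrac12\underline c\,e^2-\tfrac16New^2\ \ge\ \tfrac16Me(w^2+de)+\tfrac12\varepsilon d^2(w^2-e^2).$$

By (9), $2e\ge2pe=c(w^2-e^2)\ge\omega(w^2-e^2)$. Since $d>2e$, we obtain

$$e(w^2+de)\ge\tfrac12\omega(w^2-e^2)(w^2+2e^2)\ge\tfrac12\omega w^4,$$

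$$d^2(w^2-e^2)\ge d^4\ge\big(\tfrac23w\big)^4\ge\tfrac16w^4 .$$

The right side is therefore at least $\frac1{12}(\omega M+\varepsilon)w^4$, and (10) follows from (8). □

**Lemma 2** *Whenever $\eta<\beta$, the number $r_1-t_n$ is at most the right side of (7).*

*Proof* The statement concerns only $g$. We may therefore use Lemma 1 with $N=L=0$, so that $\varepsilon=0$.

Put $b=r_2-t$, $v=r_0+t$ and $k=K/6$. Comparing coefficients in $g(t+z)=k(a-z)(b-z)(v+z)$ gives

$$pd=kabv,\qquad p=k(av+bv-ab),\qquad \tfrac12c=k(v-a-b+d).$$

Also $v>a+b$, because $g''(t)>0$. These formulas give $p(a-d)=ka^2(v-b)$, and (12) becomes

$$(p-cd)(a-w)=\frac{k^3a^4}{p^2}\,(v-b)\big[v^2-bv+b^2+d(v-b)\big].$$

Taking $z=b$ in (11) gives the same formula with $a$ and $b$ interchanged.

Let $A=a/v$ and $B=b/v$, so that $0<A<B<1$. Let $\chi(s)=1-s+s^2$ and $\psi(s)=(1-s)\chi(s)$. The function $(1-s)/\chi(s)=(1+\frac{s^2}{1-s})^{-1}$ decreases on $[0,1)$. Dividing the two formulas, we get

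$$\frac{a-w}{b-w}=\Big(\frac ab\Big)^4\,\frac{\psi(B)}{\psi(A)}\cdot\frac{1+\frac dv(1-B)/\chi(B)}{1+\frac dv(1-A)/\chi(A)}\le\Big(\frac ab\Big)^4\frac{\psi(B)}{\psi(A)}. \tag{13}$$

Now $\rho=(b-a)/(v+a)\in(0,1)$, which means that $B=A+\rho+A\rho$. Consequently

$$(1-A)(1-\rho)=1-B+2A\rho,\qquad \chi(B)=\chi(A)\chi(\rho)+3A\rho(A+\rho).$$

Since $\chi\ge\frac34$ and $(A+\rho)(1-B)\le B(1-B)\le\frac14$, it follows that

$$\psi(A)\psi(\rho)-\psi(B)=A\rho\big[2\chi(A)\chi(\rho)-3(A+\rho)(1-B)\big]\ge0 .$$

Thus $\psi(B)/\psi(A)\le\psi(\rho)=\lambda<1$.

By (13), the numbers $\theta_n=(r_1-t_n)/(r_2-t_n)$ satisfy $\theta_{n+1}\le\lambda\theta_n^4$. Hence $\theta_n\le\lambda^{-1/3}(\lambda^{1/3}\theta)^{4^n}<1$. It remains to insert this in $r_1-t_n=(r_2-r_1)\theta_n/(1-\theta_n)$. □

We turn to the operator, and assume (C1)-(C4) and $\overline{B(x_0,r_1)}\subset\Omega$. Replacing $F$ by $\Gamma_0F$ changes neither its zeros nor the iterates (3), so we suppose that $F'(x_0)=I$. Integrating (C3) twice from $x_0$ shows that, for $y\in\Omega$ with $\|y-x_0\|\le s$,

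$$\|F''(y)\|\le\gamma+Ns,\qquad \|I-F'(y)\|\le\gamma s+\tfrac12Ns^2\le1+g'(s). \tag{14}$$

**Lemma 3** *If $x,x+W\in\Omega$, then*

$$\big\|F(x+W)-F(x)-F'(x)W-\tfrac12F''(x+\tfrac13W)W^2\big\|\le\tfrac1{72}L\|W\|^4 .$$

*Proof* Let $\varphi(s)=F''(x+sW)W^2$. We have $\int_0^1(1-s)\,ds=\frac12$ and $\int_0^1(1-s)(s-\frac13)\,ds=0$. By Taylor's formula, the vector to be estimated therefore equals

$$\int_0^1(1-s)\big[\varphi(s)-\varphi(\tfrac13)-(s-\tfrac13)\varphi'(\tfrac13)\big]\,ds .$$

By (C4), the bracket has norm at most $\frac12L\|W\|^4(s-\frac13)^2$. Finally, $\int_0^1(1-s)(s-\frac13)^2ds=\frac1{36}$. □

**Lemma 4** *Suppose that $\|x-x_0\|\le t<r_1$ and $\|F(x)\|\le g(t)$. Then the step (3) from $x$ is well defined, and its result $x_+$ satisfies*

$$\|x_+-x\|\le w,\qquad \|F(x_+)\|\le g(t+w).$$

*Proof* By (14), $\|I-F'(x)\|\le1-p$. The Banach lemma shows that $D=-F'(x)^{-1}F(x)$ exists and that $\|D\|\le d$. The point $u=x+\frac13D$ lies in $B(x_0,r_1)$, and $\|F''(u)\|\le\underline c\le c$.

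Consider the linear operator

$$T=F'(x)+F''(u)D=F'(x)[I-K_F(x)].$$

It satisfies $\|I-T\|\le1-(p-cd)<1$. So $T$ is invertible, with $\|T^{-1}\|\le1/(p-cd)$. The step (3) is thus defined, and it reads

$$x_+=x+W,\qquad W=D+E,\qquad E=-\tfrac12T^{-1}F''(u)D^2 .$$

Hence $\|E\|\le e$ and $\|W\|\le w$. In particular $x_+\in B(x_0,r_1)$.

Since $F''(u)$ is symmetric,

$$F(x)+F'(x)W+\tfrac12F''(u)W^2=TE+\tfrac12F''(u)D^2+\tfrac12F''(u)E^2=\tfrac12F''(u)E^2 .$$

Lemma 3 now gives

$$F(x_+)=\tfrac12F''(u)E^2+\tfrac12\big[F''(u+\tfrac13E)-F''(u)\big]W^2+R,\qquad \|R\|\le\tfrac1{72}Lw^4. \tag{15}$$

By (C3), $\|F(x_+)\|$ is at most the left side of (10), and hence at most $g(t+w)$. □

## 3 Newton-Kantorovich convergence theorem

**Theorem 2** *Suppose that (C1)-(C4) hold, that (5) holds with $\kappa=5$, that $\eta<\beta$, and that $\overline{B(x_0,r_1)}\subset\Omega$.*

*(i) The iterates (3) are well defined, lie in $\overline{B(x_0,r_1)}$, and converge to a point $x^*$ of this ball, which is the only solution of (1) in $\Omega\cap B(x_0,\alpha)$. The R-order of convergence is at least four, and*

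$$\|x_n-x^*\|\le r_1-\tau_n,\qquad n\ge0. \tag{16}$$

*(ii) If (5) also holds with $\kappa=6$, then $\tau_n=t_n$, and the bounds (6) and (7) hold for all $n\ge0$.*

*Proof* As above, let $F'(x_0)=I$. The inequalities

$$\|x_n-x_0\|\le\tau_n,\qquad \|F(x_n)\|\le g(\tau_n)$$

hold for $n=0$ by (C1). Lemma 4 carries them from $n$ to $n+1$, and it also gives $\|x_{n+1}-x_n\|\le\tau_{n+1}-\tau_n$.

By Lemma 1, $\tau_n$ increases to $r_1$ with order four. So $\{x_n\}$ is a Cauchy sequence in $\overline{B(x_0,r_1)}$, its limit $x^*$ satisfies (16), and the R-order is at least four. Moreover, $\|F(x^*)\|\le g(r_1)=0$.

Let $y\in\Omega\cap B(x_0,\alpha)$ be any solution, and put $s=\max\{r_1,\|y-x_0\|\}<\alpha$. Both $x^*$ and $y$ are fixed points of $x\mapsto x-F(x)$. By (14) and the mean value inequality,

$$\|y-x^*\|\le(1+g'(s))\|y-x^*\|.$$

Since $g'(s)<0$, we get $y=x^*$. This proves (i).

In case (ii) we have $\varepsilon=0$, so (16) is (6). Lemma 2 then gives (7). □

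## 4 Numerical examples

**Example 1** As in [6], take $F(x)=\frac16x^3+\frac16x^2-\frac56x+\frac13$ and $x_0=0$, with $\Omega=(-1,1)$. Then $\eta=\gamma=\frac25$, $N=\frac65$ and $L=0$. The choice $K=\frac65$ satisfies (5) with $\kappa=6$. It gives $\alpha=1$ and $\beta=\frac35>\eta$, so Theorem 2(ii) applies. Here $F=\frac56g$. Hence $x_n=t_n$, and (6) is an equality for every $n$.

**Example 2** Fix $0<\kappa<6$. For small $\eta>0$ let

$$F(x)=\eta-x+\tfrac12x^2+3x^4,\qquad x_0=0,\qquad \Omega=(-2\eta,2\eta).$$

Conditions (C1)-(C4) hold with $\gamma=1$, $N=144\eta$ and $L=72$. Define $K$ by equality in (5).

As $\eta\to0$, we have $K\to2\kappa$, the number $\beta$ has a positive limit, and $r_1/\eta\to1$. Thus $\eta<\beta$ and $[-r_1,r_1]\subset\Omega$ for small $\eta$. The small domain plays no role: keeping $F'''$ constant on each side of $\Omega$ extends $F$ to $\mathbb R$ with the same constants.

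From $x^*=\eta+\frac12(x^*)^2+3(x^*)^4$ and $K_F(0)=\eta F''(\eta/3)=\eta+4\eta^3$, we find

$$x^*=\eta+\tfrac12\eta^2+\tfrac12\eta^3+\tfrac{29}8\eta^4+O(\eta^5),$$

$$x_1=\eta+\tfrac12\eta^2+\tfrac12\eta^3+\tfrac52\eta^4+O(\eta^5).$$

Therefore $|x_1-x^*|/\eta^4\to\frac98$.

For $n=1$, the right side of (7) is $S=\lambda\theta^4(r_2-r_1)/(1-\lambda\theta^4)$. The zeros $r_2$ and $-r_0$ tend to the zeros $\bar r_2$ and $-\bar r_0$ of $\frac13\kappa t^2+\frac12t-1$. These satisfy $\bar r_0-\bar r_2=3/(2\kappa)$ and $\bar r_0\bar r_2=3/\kappa$. Since $\rho\to\bar r_2/\bar r_0$, we obtain

$$\frac S{\eta^4}\to\frac{(\bar r_0-\bar r_2)\big[(\bar r_0-\bar r_2)^2+\bar r_0\bar r_2\big]}{(\bar r_0\bar r_2)^3}=\frac18+\frac\kappa6<\frac98 .$$

So (7) fails for all sufficiently small $\eta$. By Lemma 2, $r_1-t_1\le S$, so (6) fails as well.

For $\kappa=5$ every hypothesis of Assertion 1 is satisfied. The true error is then asymptotic to $\frac{27}{24}\eta^4$, while the bound (7) is asymptotic to $\frac{23}{24}\eta^4$.

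## 5 Conclusions

Under the hypotheses of [6], the method (3) is well defined, remains in the stated ball, and converges with R-order at least four to the locally unique solution, with the error bound (16). The bounds (6) and (7) do not follow from those hypotheses. They hold when the constant 5 in (5) is replaced by 6, and 6 is the least constant for which this is true.

## References

1. Gutiérrez, JM, Hernández, MA: An acceleration of Newton's method: super-Halley method. Appl. Math. Comput. **117**, 223-239 (2001)
2. Ling, Y, Xu, X: Semilocal convergence behavior of Halley's method using Kantorovich's majorants principle. arXiv:1212.0719 (2012)
3. Kou, J, Li, Y, Wang, X: A variant of super-Halley method with accelerated fourth-order convergence. Appl. Math. Comput. **186**, 535-539 (2007)
4. Wang, X, Gu, C, Kou, J: Semilocal convergence of a multipoint fourth-order super-Halley method in Banach spaces. Numer. Algorithms **56**, 497-516 (2011)
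5. Zheng, L, Gu, C: Fourth-order convergence theorem by using majorizing functions for super-Halley method in Banach spaces. Int. J. Comput. Math. **90**, 423-434 (2013)
6. Zheng, L: The convergence theorem for fourth-order super-Halley method in weaker conditions. J. Inequal. Appl. **2016**, 289 (2016)
7. Huang, Z: A note on the Kantorovich theorem for Newton iteration. J. Comput. Appl. Math. **47**, 211-217 (1993)
8. Gutiérrez, JM: A new semilocal convergence theorem for Newton's method. J. Comput. Appl. Math. **79**, 131-145 (1997)
9. Ferreira, OP, Svaiter, BF: Kantorovich's theorem on Newton's method. arXiv:1209.5704 (2012)
10. Gragg, WB, Tapia, RA: Optimal error bounds for the Newton-Kantorovich theorem. SIAM J. Numer. Anal. **11**, 10-13 (1974)
11. Gundersen, G, Steihaug, T: On large-scale unconstrained optimization problems and higher order methods. Optim. Methods Softw. **25**, 337-358 (2010)
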